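# Near-Optimal Local Causal Discovery on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is unknown, conditional independence (CI) tests determine a set of possible values for an average treatment effect. Local discovery algorithms try to find this set without learning the whole graph, but they can be exponentially faster or slower than one another depending on the graph. We determine how many tests the task requires, in a local minimax sense and up to a polynomial factor. We attach a number $\tau(G)$ to every DAG $G$ on $p$ nodes and give one algorithm, Local Discovery by Random Splits (LDRS), that is always correct and runs $O(p^5\tau(G))$ tests in expectation. Conversely, every algorithm needs $\Omega(\tau(G)/p)$ tests on average over a neighborhood of $G$, obtained by permuting nodes within intervals of a causal order. We prove that no such guarantee is possible if the neighborhood contains only the relabelings of $G$. As a consequence, polynomially many tests suffice whenever the undirected cliques next to the treatment are small and a single collider upstream of it is easy to detect, however dense the rest of the graph is. The matching bounds extend to every query about the Markov equivalence class, and they describe what can be learned from a fixed budget of tests.

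## 1 Introduction

Observational data identify a causal DAG only up to its Markov equivalence class (MEC). The average treatment effect (ATE) of a treatment $X$ on an outcome $Y$ is therefore identified up to a set $\Theta^*$, with one value for each DAG in the class. Maathuis et al. (2009) showed that $\Theta^*$ depends only on the possible parent sets of $X$. Local discovery algorithms aim to find these sets with fewer CI tests than the whole MEC would need.

Gupta et al. (2023) compared Sequential Discovery (SD), which explores outward from $X$, with their algorithm LDECC, which looks for colliders upstream of $X$. Each is exponentially faster than the other on some graphs, so they proposed running both in parallel. Global algorithms offer further guarantees, with costs exponential in the largest in-degree (Mokhtarian et al., 2021) or in the size of the largest undirected clique (Franquesa Monés et al., 2026). These comparisons leave two basic questions open. On which graphs can local discovery be done efficiently? Is there one algorithm that is efficient on all of them?

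In this work, we answer both questions. We introduce LDRS, which maintains a chain of ancestral sets and refines it by testing random subsets of cliques (Sec. 4). We define a graph parameter $\tau(G)$ and prove matching bounds (Sec. 4.1):

- On every DAG $G$ with $p$ nodes, LDRS identifies $\Theta^*$ with $O(p^5\tau(G))$ expected tests and polynomial time per test.
- For every $G$, every algorithm needs $\Omega(\tau(G)/p)$ tests on a random *shuffle* of $G$, which permutes nodes within certain intervals of a causal order. The algorithm may be designed with full knowledge of $G$.

Thus LDRS is minimax optimal, up to a polynomial factor, on all shuffle-closed classes of DAGs at once. Some neighborhood of $G$ is needed in such a statement, because an algorithm can have the separating sets of $G$ built in. We show that the relabelings of $G$ are too small a neighborhood.

Next, we bound $\tau(G)$ by graphical quantities (Sec. 4.2). The exponent of the resulting bound depends only on the undirected cliques next to $X$ and on one collider upstream of $X$, when there is one. Up to an additive constant, it is never larger than the exponents proved for SD, LDECC, or the algorithm of Franquesa Monés et al., and it can be constant when all of those grow linearly in $p$. Finally, we extend the matching bounds to arbitrary queries about the MEC and to fixed budgets of tests (Sec. 4.3).

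Our results assume causal sufficiency, faithfulness, and a CI oracle. They concern the number of tests, and LDRS may condition on large sets.

## 2 Related Work

Sequential local algorithms learn the neighborhoods of nodes increasingly far from the treatment (Yin et al., 2008; Wang et al., 2014). LDECC orients parents using independences that are destroyed by conditioning on the treatment (Gupta et al., 2023). Later methods prune non-ancestors of the targets or find optimal adjustment sets locally (Schubert et al., 2025, 2026). These works analyze particular algorithms. To our knowledge, no matching bounds over all algorithms were known for identifying $\Theta^*$.

More is known about learning the whole MEC. For in-degree $d$, Mokhtarian et al. (2021) use $O(p^2+pd^22^d)$ tests and give a nearly matching worst-case lower bound. For largest undirected clique size $s$, Zhang et al. (2024) show that verifying a given MEC takes $2^{\Theta(s)}$ tests up to polynomial factors. Franquesa Monés et al. (2026) learn the MEC with $p^{O(s)}$ tests, which is optimal up to a factor $\log p$ in the exponent. Our bounds are within a fixed polynomial of each other, and they adapt to both the graph and the query. Shiragur et al. (2024) ask what can be learned from polynomially many tests and show how to learn a coarse partition of the graph. Theorem 6 answers their question, in the local minimax sense, for every budget.

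We reuse several ideas. Chains of ancestral sets appear in Shiragur et al. (2024), moral graphs obtained by total conditioning in Pellet and Elisseeff (2008), and descent through supergraphs by searching subsets of cliques in Chickering (2002). Shrinking a separator to find ancestors is due to Tian et al. (1998). Inferring non-ancestors from a destroyed independence is used by Claassen and Heskes (2011) and by LDECC. Zhang et al. (2024) check cliques exhaustively and prove lower bounds by hiding one missing edge in a clique; we adapt both ideas to the ATE. Our notion of optimality follows local minimax theory (Hájek, 1972). Optimality over relabelings is the order-oblivious instance optimality of Afshani et al. (2017).

## 3 Preliminaries

Let $G$ be the true DAG on a set $V$ of $p$ nodes, and let $[G]$ be its MEC. We write $\mathrm{Pa}$, $\mathrm{Ch}$, and $\mathrm{An}$ for parents, children, and ancestors, where a node is its own ancestor. A set is *ancestral* if it contains its ancestors. An unshielded collider (UC) is a triple $a\to c\leftarrow b$ with $a$ and $b$ nonadjacent. We write $G\subseteq H$ if every edge of $G$ is an edge of $H$ with the same direction.

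We write $u\perp v\mid Z$ if $Z\setminus\{u,v\}$ d-separates $u$ and $v$. A *test* reveals whether this holds in $G$. Algorithms access $G$ only through tests, and they may be adaptive and randomized.

The MEC is represented by its completed partially directed acyclic graph (CPDAG). A *chain component* is a connected component of the undirected edges of the CPDAG, and an *undirected clique* is a clique inside a chain component. All nodes of a chain component $C$ have the same parents $P_C$ in the CPDAG. A path from $X$ is *possibly directed* if none of its edges points back toward $X$. A DAG is *amenable* if, in its CPDAG, no possibly directed path from $X$ to $Y$ starts with an undirected edge (Perković et al., 2018). Appendix A lists the standard facts that we use.

For $Z\subseteq V\setminus\{X\}$, let $\theta_Z$ be the value of the backdoor adjustment formula for the ATE with covariates $Z$, with $\theta_Z=0$ if $Y\in Z$. Then
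$$\Theta^*(G)=\{\theta_{\mathrm{Pa}_D(X)}: D\in[G]\}.$$
An algorithm returns a list $\mathcal L$ of covariate sets. The list is *correct* for $G$ if $\{\theta_Z:Z\in\mathcal L\}=\Theta^*(G)$ for every positive distribution that is Markov and faithful to $G$ and for which these values exist. Our lower bounds need correctness only for linear Gaussian distributions.

## 4 Local Discovery by Random Splits (LDRS)

In this section, we present LDRS, prove that it is correct (Thm. 1), and show that its number of tests is nearly optimal (Sec. 4.1). Omitted proofs are in Appendix B. We begin with the two notions on which both bounds rest.

**Definition 1 (Layering and envelope).** A *layering* $\mathcal R$ of $G$ is a topological order of $G$ cut into consecutive intervals, called *cells*. For a cell $R$, let $P(R)=\mathrm{Pa}(R)\setminus R$. The *envelope* $H(\mathcal R)\supseteq G$ is the DAG in which the parents of each $v\in R$ are $P(R)$ and all earlier nodes of $R$.

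A *size-uniform* subset of $R$ is drawn by choosing a size uniformly from $\{0,\dots,|R|\}$ and then a uniform subset of that size.

**Definition 2 (Exposure).** A set $S\subseteq R$ *exposes* the cell $R$ if $u\perp v\mid P(R)\cup S$ for some $v\in R$ and $u\in(P(R)\cup R)\setminus\{v\}$. The *exposure* $\varepsilon(R)$ is the probability that a size-uniform subset exposes $R$. We set $\varepsilon(\mathcal R)=\max_R\varepsilon(R)$.

The envelope fills in the missing edges of each cell, and the exposure measures how easily one of them can be detected. The next two results show that exposure depends only on the edges into a cell, and that it accounts for every test that tells $G$ from its envelope.

**Proposition 1 (Locality).** *Let $R$ be a cell, and let $Q\supseteq P(R)$ be a set of nodes from earlier cells. Let $v\in R$, $u\in(Q\cup R)\setminus\{v\}$, and $Z\subseteq V\setminus\{u,v\}$. Then $u\not\perp v\mid Q\cup(Z\cap R)$ iff $u$ and $v$ are joined by a $Z$-open walk whose interior nodes lie in $R$.*

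Here a walk may repeat nodes. It is *$Z$-open* if its colliders are in $Z$ and its other interior nodes are not.

**Proposition 2 (Only exposing tests are informative).** *Suppose that the empty set exposes no cell of $\mathcal R$. If $G$ and $H(\mathcal R)$ give different answers to a test with conditioning set $Z$, then $Z\cap R$ exposes $R$ for some cell $R$.*

LDRS (Fig. 1) maintains an ordered partition of $V$ into *blocks* such that every initial union of blocks is ancestral. It works in phases. Each phase first builds the CPDAG $\widehat{\mathcal C}$ of a supergraph of $G$ (Lines 2–8). It then searches for a set that separates two nodes adjacent in $\widehat{\mathcal C}$. Any such set splits a block and starts a new phase.

The search runs over *candidates* $(Q,R)$. For each chain component $C'$ of $\widehat{\mathcal C}$ and each maximal clique $K$ of $C'$, these are the pairs
$$R=K\ \text{ or }\ R=K\setminus K',\qquad Q=P_{C'}\cup(K\setminus R),$$
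where $K'$ is another maximal clique of $C'$. Chain components are chordal, so there are at most $p^2$ candidates.

```
LDRS(X, Y)
 1  blocks ← (V)
    // Every phase starts here. A is the union of the blocks before B.
 2  for each block B, v ∈ B, u ∈ (A∪B)\{v}: link u and v unless u ⊥ v | A∪B
 3  for each block B and each unlinked pair of distinct x ∈ A∪B, y ∈ B:
 4      Z ← (A∪B)\{x,y}
 5      while some z ∈ Z∩B has x ⊥ y | Z\{z}:
 6          Z ← Z\{z}
 7          if z is linked to x and y: find u ∈ {x,y} with u ⊥ z | Z; Split(u,z,Z)
 8  Ĉ ← the CPDAG whose adjacencies are the links and whose UCs are the
        unshielded triples with both ends in blocks before the middle node's
 9  for each candidate (Q,R): Probe(Q,R,∅)
10  C ← chain component of X in Ĉ;  ω ← size of the largest clique in C
11  if Ĉ is amenable: return {P_C}
12  for i = 1, …, 2^ω:                                        // round i
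13      for each candidate (Q,R): Probe(Q,R, a size-uniform subset of R)
14      for each candidate with R ⊆ C, i ≤ 2^|R|: Probe(Q,R, i-th subset of R)
15  return {P_C ∪ K : K is a possibly empty clique of neighbors of X in C}

Probe(Q, R, S)
    for v ∈ R, u ∈ (Q∪R)\{v}: if u ⊥ v | Q∪S: Split(u,v,Q∪S)

Split(u, v, Z)
    B ← the later of the blocks of u and v;  U ← A ∪ (Z∩B) ∪ {u,v}
    while some z ∈ B\U has u ⊥ v | U∪{z}: add z to U
    replace B by the two blocks B∩U, B\U, and start a new phase
```
*Figure 1: The LDRS algorithm and its subroutines.*

**Proposition 3 (Splits are sound).** *If $u$ and $v$ are linked and $u\perp v\mid Z$, then Split divides a block into two nonempty blocks. Every initial union of blocks remains ancestral in every DAG of $[G]$.*

Hence there are at most $p$ phases. The next result connects the state of LDRS to Definitions 1 and 2.

**Proposition 4 (LDRS learns an envelope).** *Lines 7 and 8 are well defined. Whenever Line 10 is reached:*

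1. *every DAG in $[G]$ is a subgraph of a DAG represented by $\widehat{\mathcal C}$;*
2. *$\widehat{\mathcal C}$ is the CPDAG of $H(\mathcal R)$ for a layering $\mathcal R$ of $G$ such that, for every cell $R$, the pair $(P(R),R)$ is a candidate and the empty set does not expose $R$.*

LDRS does not know $\mathcal R$, but it probes every cell of $\mathcal R$ because it probes every candidate.

**Example 1 (Running example).** Let $N$ be a clique of $n$ nodes, and let $a,b$ be nonadjacent children of all of $N$. Add $a\to c\leftarrow b$ and $c\to W\to X\to Y$. In the first phase the links form the moral graph, and $\widehat{\mathcal C}$ is undirected. With probability $1/(n+3)$ per round, Line 13 draws the whole candidate $N\cup\{a,b\}$ and finds $a\perp b\mid N$. The second phase then contains the UC at $c$, and LDRS returns the adjustment set $\{W\}$.

**Theorem 1 (Correctness).** *LDRS always terminates and returns a correct list.*

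### 4.1 Computational requirements

A phase ends when a cell is exposed or when the current answer has been verified. This suggests the following parameter.

**Definition 3 (Test complexity).** For a DAG $H$, let $\omega(H)$ be the size of the largest clique in the chain component of $X$. Let $\mathrm{ver}(H)=1$ if $H$ is amenable, and $\mathrm{ver}(H)=2^{\omega(H)}$ otherwise. With $1/0=\infty$, define
$$\tau(G)=\max_{\mathcal R}\ \min\left\{\frac1{\varepsilon(\mathcal R)},\ \mathrm{ver}\big(H(\mathcal R)\big)\right\},$$
where $\mathcal R$ ranges over all layerings of $G$.

**Theorem 2 (Upper bound).** *On every DAG $G$, LDRS runs $O(p^5\tau(G))$ tests in expectation, in expected time $p^{O(1)}\tau(G)$.*

*Proof.* Lines 2–9, each round, and each call to Split take $O(p^4)$ tests and polynomial time. Consider a phase that reaches Line 12, and fix the layering $\mathcal R$ of Prop. 4. Its envelope is not amenable, so the phase has at most $\mathrm{ver}(H(\mathcal R))$ rounds. In each round, Line 13 ends the phase with probability at least $\varepsilon(\mathcal R)$. The expected number of rounds is thus at most $\tau(G)$, and there are at most $p$ phases. The list in Line 15 has at most $p2^\omega$ entries and is written only after $2^\omega$ rounds. ∎

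We now show that both terms in Definition 3 are obstacles for every algorithm.

**Definition 4 (Shuffle).** Let $\pi$ be a permutation of $V$ that maps each cell of $\mathcal R$ to itself. The *shuffle* $G^\pi$ replaces each edge $u\to v$ by $\pi(u)\to\pi(v)$ if $u$ and $v$ share a cell, and by $u\to\pi(v)$ otherwise. A *random shuffle along $\mathcal R$* uses a uniform such $\pi$.

A shuffle changes which node plays which role inside a cell. It preserves $P(R)$, the pattern of edges into each cell, and the multiset of in-degrees. If the nodes of each cell have the same children in later cells, then $G^\pi$ is isomorphic to $G$.

**Proposition 5 (Shuffles look like the envelope).** *Run any algorithm, with the same coins, on $H(\mathcal R)$ and on a random shuffle along $\mathcal R$. The first $T$ answers differ with probability at most $2pT\varepsilon(\mathcal R)$.*

*Proof.* We may assume $\varepsilon(\mathcal R)<1/(2p)$. The empty set has probability at least $1/(p+1)$, so it exposes no cell.

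The cells of $\mathcal R$, with their orders permuted, form a layering of $G^\pi$. Its envelope has the same skeleton as $H(\mathcal R)$. In both envelopes, the UCs at a node of $R$ are given by the nonadjacent pairs in $P(R)$. So the envelopes are Markov equivalent. By Prop. 1, $S$ exposes $R$ in $G^\pi$ iff $\pi^{-1}(S)$ exposes $R$ in $G$.

Fix the coins. This fixes the tests run on $H(\mathcal R)$, independently of $\pi$. Let $Z$ be one of their conditioning sets. The set $\pi^{-1}(Z\cap R)$ is uniform among the subsets of $R$ of its size, so it exposes $R$ with probability at most $(|R|+1)\varepsilon(R)$. These bounds sum to at most $2p\varepsilon(\mathcal R)$ over the cells. Prop. 2 and a union bound over $T$ tests finish the proof. ∎

We say that an algorithm has *error $\delta$* if, on every DAG over $V$, it returns an incorrect list with probability at most $\delta$.

**Proposition 6 (Cost of verification).** *Let $T\ge1$. On any DAG $H$, an algorithm with error $\delta$ stops within $T$ tests with probability at most $2\delta+16T/\mathrm{ver}(H)$.*

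*Proof sketch.* Suppose $H$ is not amenable. We delete one edge from the largest clique in the chain component of $X$, in exponentially many ways. Each deletion creates a UC that forces a parent of $X$ and removes a value from $\Theta^*$, even if the clique is far from $X$ and $Y$. By Prop. 2, a test detects at most one of these deletions.

**Theorem 3 (Lower bound).** *Let $G$ be any DAG, let $\mathcal R$ attain $\tau(G)$, and let $G^\pi$ be a random shuffle along $\mathcal R$. For every algorithm with error $\delta$ and every $T\geq1$,*
$$\Pr\big[\text{the algorithm stops on }G^\pi\text{ within }T\text{ tests}\big]\ \le\ 2\delta+\frac{(2p+16)\,T}{\tau(G)}.$$

*Proof.* By Props. 5 and 6, the probability is at most $2pT\varepsilon(\mathcal R)+2\delta+16T/\mathrm{ver}(H(\mathcal R))$. Both $1/\varepsilon(\mathcal R)$ and $\mathrm{ver}(H(\mathcal R))$ are at least $\tau(G)$. ∎

The algorithm in Theorem 3 may depend on $G$ and $\mathcal R$ and may use unlimited computation. It may also test independence between sets of nodes, because such a test is a conjunction of pairwise tests with one conditioning set. Taking $T=\lfloor\tau(G)/(8p+64)\rfloor$ gives the following.

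**Corollary 1 (One algorithm for all classes).** *Let $\mathcal G$ be a class of DAGs on $V$ that is closed under shuffles. If some algorithm with error $1/8$ runs at most $M\ge1$ expected tests on each member of $\mathcal G$, then LDRS runs $O(p^6M)$ expected tests on each member. In particular, polynomially many tests suffice on a shuffle-closed family iff $\tau$ is polynomially bounded on it.*

Theorem 3 allows an algorithm to be fast on a small fraction of the shuffles, which may include $G$ itself. One might hope for an algorithm that competes with every other algorithm on the relabelings of each graph. No such algorithm exists.

**Proposition 7 (Relabelings are not enough).** *For infinitely many $p$, there is a family of DAGs with two properties. For each member, some error-free algorithm runs $O(p^5)$ tests on all of its relabelings. Yet every error-free algorithm runs $2^{\Omega(\sqrt p)}$ expected tests on some member.*

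The neighborhood can, however, be made smaller at a polynomial price.

**Proposition 8 (Finer shuffles).** *Fix $r$, and let a polynomial-time rule assign to each CPDAG between $1$ and $p^r$ colorings of $V$ with at most $r$ colors. There are a parameter $\tau'$ and a variant of LDRS for which Theorems 2 and 3 hold with $\tau'$ in place of $\tau$ and with polynomial factors $p^{O(r)}$. In the lower bound, $\pi$ may be required to preserve any one of the colorings assigned to the envelope.*

For example, the shuffles can be required to fix $X$, $Y$, and any constant number of other nodes, and to preserve the neighborhoods of all these nodes in the envelope.

### 4.2 Comparison with existing algorithms

We now describe the graphical structure that makes $\tau(G)$ large. Call a node *full* if it has the same parents in $G$ as in the envelope.

**Definition 5 (Width).** A cell is *$t$-locked* if its last $t$ nodes are full (all of its nodes, if it has fewer), and each node that is not full has at least $t$ parents in the cell. The *width* $w(G)$ is the largest $t\ge 0$ such that some layering has only $t$-locked cells and satisfies $\mathrm{ver}(H(\mathcal R))\ge2^t$.

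**Proposition 9 (Graphical bounds).** *We have $2^{w(G)}/p\le\tau(G)\le2p^{\,w(G)+1}$. If $G$ has largest in-degree $d$, then also $\tau(G)\le\max\{2p,2^{d+1}\}$.*

Thus a missing edge is hard to detect only when it lies between two large undirected cliques, one at each end of a cell. Local discovery is hard when filling in such edges leaves the effect unidentified and leaves a large clique in the chain component of $X$.

The width has a bound that is easy to check. Let $s(U)$ be the size of the largest undirected clique of $G$ contained in $U$, and let $\mathrm{sep}(a,b)$ be the size of the smallest set that d-separates $a$ and $b$. Define
$$k=\max_{W\in\mathrm{Pa}(X)\cup\{X\}}s(\mathrm{Ch}(W)),\qquad h=\min_{\substack{\text{UCs }a\to c\leftarrow b\\ c\in\mathrm{An}(X)}}\ \min\big\{\mathrm{sep}(a,b),\ s(\mathrm{Ch}(a)\cap\mathrm{Ch}(b))\big\}.$$
If there is no such UC, let $h=\omega(G)$.

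**Theorem 4 (One easy collider suffices).** *We have $w(G)\le\max\{k,h\}$. Hence LDRS runs $O(p^{\max\{k,h\}+6})$ expected tests.*

Gupta et al. (2023) bound SD and LDECC when every edge at $X$ is oriented in the CPDAG. Their exponents include the largest degree of $X$ or of a node in its Markov blanket, which is at least $k$. They also include the separator size of a collider for each parent, which is at least $h$. The exponent of Franquesa Monés et al. (2026) grows with $s(V)\ge\max\{k,h\}$. Prop. 9 also recovers the $2^d$ dependence of Mokhtarian et al. (2021), with a larger polynomial factor.

**Example 2 (LDRS exponentially better).** In Example 1 we have $k=h=1$, so LDRS runs $O(p^7)$ expected tests. This remains true whatever graph is attached below $Y$. PC (Spirtes et al., 2000), SD, and LDECC try separators for $a$ and $b$ in order of size, so each runs at least $2^n-1$ tests. Running them in parallel does not help. Any algorithm that learns the whole MEC needs $2^{\Omega(n)}$ tests, because $N$ is an undirected clique (Zhang et al., 2024).

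**Example 3 (Every algorithm exponential).** In Example 1, enlarge $c$ to a clique of $n$ common children of $N\cup\{a,b\}$, and make the path from $c$ to $X$ as long as desired. The ATE is point identified, and the graph near $X$ is a path. Take the $2n+2$ dense nodes as one cell and the other nodes as singleton cells. All cells are $n$-locked, and the envelope has no UCs, so $w(G)\ge n$. By Prop. 9 and Theorem 3, no algorithm is polynomial on the shuffles of these graphs when the path has length polynomial in $n$.

### 4.3 Other queries and limited budgets

The random search in LDRS does not use $X$ or $Y$, so the same search serves any query. Let $f$ be a nonconstant function of the MEC, such as the whole CPDAG, an ancestral relation, or the possible joint parent sets of several treatments. Let $\mathrm{cert}_f(H)$ be the smallest number of tests such that every DAG that answers them as $H$ does has the same value of $f$. Define $\tau_f$ as in Definition 3, with $\mathrm{cert}_f$ in place of $\mathrm{ver}$.

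**Theorem 5 (Arbitrary queries).** *A variant of LDRS computes $f(G)$ without error, using $O(p^5\tau_f(G))$ expected tests. On a random shuffle along a layering that attains $\tau_f(G)$, every error-free algorithm for $f$ stops within $T$ tests with probability at most $2pT/\tau_f(G)$.*

*Proof.* Drop Line 11. In each phase, compute a smallest certificate for $\widehat{\mathcal C}$, with conditioning sets $Z_1,\dots,Z_m$. This takes no tests, although we do not claim that it is computationally efficient. Run $m$ rounds, and in round $i$ replace Line 14 by $\mathrm{Probe}(Q,R,Z_i\cap R)$ for every candidate. If no split occurs, then $G$ agrees with $\widehat{\mathcal C}$ on the certificate by Props. 2 and 4, and we return $f(\widehat{\mathcal C})$. The tests are counted as in Theorem 2.

For the lower bound, we may assume $T<\tau_f(G)$. An error-free algorithm cannot stop on $H(\mathcal R)$ before it has run $\mathrm{cert}_f(H(\mathcal R))>T$ tests. Now apply Prop. 5. ∎

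**Theorem 6 (Limited budgets).** *Let $T\ge1$ and $\delta\in(0,1)$. With $O(p^5T\log(p/\delta))$ tests, one can compute the CPDAG of an envelope $H=H(\mathcal R)$ of $G$ such that:*

1. *for every treatment and outcome, $\Theta^*(G)\subseteq\{\theta_{\mathrm{Pa}_{H'}(X)}:H'\in[H]\}$;*
2. *with probability at least $1-\delta$, we have $\varepsilon(\mathcal R)\le1/T$. In that case, the outputs of any $t$-test algorithm on $H$ and on a random shuffle along $\mathcal R$ are within total variation distance $2pt/T$.*

*Proof.* Drop Lines 11, 14, and 15, and return $\widehat{\mathcal C}$ when a phase completes $\lceil T\ln(p/\delta)\rceil$ rounds. Adjusting for $\mathrm{Pa}_{H'}(X)$ gives the ATE in every subgraph of $H'$, so Prop. 4 implies the first claim. A phase with $\varepsilon(\mathcal R)>1/T$ completes its rounds with probability at most $\delta/p$. A union bound over the phases and Prop. 5 give the second claim. ∎

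The returned set of effects is therefore always conservative. An algorithm with far fewer than $T/p$ tests behaves on most shuffles as it does on $H$, so it cannot reliably rule out any of these effects.

## 5 Conclusion

We have determined the number of CI tests needed to identify the set of possible ATE values, up to a polynomial factor, in a neighborhood of every DAG. One randomized algorithm attains this number, and its search is equally close to optimal for every other query about the MEC. The gap between our bounds is $O(p^6)$, so existing methods may remain faster on sparse graphs. We have not studied LDRS empirically or with finite samples. Narrowing the gap, weakening faithfulness, and allowing latent variables are natural next steps.

## Appendix A. Additional details for Section 3

We use the following known facts.

**(F1)** For $u,v\notin Z$, we have $u\not\perp v\mid Z$ iff a $Z$-open walk joins $u$ and $v$ (Shachter, 1998). Every node of such a walk is an ancestor of $Z\cup\{u,v\}$.

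**(F2)** For $u,v\notin Z$, we have $u\perp v\mid Z$ iff $Z$ separates $u$ from $v$ in the moral graph of $\mathrm{An}(Z\cup\{u,v\})$ (Lauritzen et al., 1990). Consequently:

- (a) a separation survives adding an ancestor of $Z\cup\{u,v\}$ to $Z$;
- (b) it survives deleting a node of $Z$ that is not an ancestor of another node of $Z\cup\{u,v\}$;
- (c) for an ancestral set $U\ni u,v$, we have $u\not\perp v\mid U$ iff $u$ and $v$ are adjacent or have a common child in $U$.

**(F3)** If $x\perp y\mid Z$ and $x\perp y\mid Z\cup\{z\}$, where $x,y,z$ are distinct and outside $Z$, then $x\perp z\mid Z$ or $y\perp z\mid Z$ (weak transitivity; Pearl, 1988).

**(F4)** DAGs are Markov equivalent iff they have the same skeleton and UCs (Verma and Pearl, 1990). These determine the CPDAG in polynomial time (Meek, 1995). An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$. Covered edges are undirected in the CPDAG (Chickering, 1995).

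**(F5)** A CPDAG has no partially directed cycle, and its chain components are chordal. Its DAGs are exactly those obtained by orienting each chain component acyclically and without UCs. A DAG without UCs has a chordal skeleton, and it has a single source if it is connected. Any ordering of a clique in a chordal graph can start a topological order of an orientation without UCs (Andersson et al., 1997; Hauser and Bühlmann, 2012). In particular, the possible parent sets of $X$ are those in Line 15.

**(F6)** If $Z$ contains neither $Y$ nor a descendant of $X$, and it blocks all paths from $X$ to $Y$ that start with an edge into $X$, then $\theta_Z$ is the ATE (Pearl, 2009). This condition passes to subgraphs.

**(F7)** Faithful distributions are dense in the linear Gaussian model of a DAG (Spirtes et al., 2000).

We also need two consequences.

**Lemma 1.** *Let $G\subseteq H$, and let $C$ be a chain component of $H$. Suppose $G$ contains every edge of $H$ whose head is in $C$. For any $H'\in[H]$, reorienting the edges inside $C$ as in $H'$ turns $G$ into a member of $[G]$. In particular, these edges are undirected in the CPDAG of $G$.*

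*Proof.* By (F5), the result is a subgraph of a member of $[H]$, so it is acyclic. It has the skeleton of $G$, and nodes outside $C$ keep their parents. Consider two parents of a node in $C$, before or after the change. Unless both lie in $P_C$, they are joined in $H$ by an edge with head in $C$, so they are adjacent in $G$. Hence the UCs are unchanged. ∎

**Lemma 2.** *If no UC of a DAG has its middle node in $\mathrm{An}(v)$, then the chain component of $v$ has no parents and contains $\mathrm{An}(v)$.*

*Proof.* By (F5), we can reorient the subgraph on $\mathrm{An}(v)$ without UCs so that $v$ comes first. Since $\mathrm{An}(v)$ is ancestral, this gives an equivalent DAG in which $v$ has no parents. So the chain component of $v$ has no parents, and it is therefore ancestral. ∎

## Appendix B. Additional details for Section 4

### B.1 Omitted proofs for correctness

**Proof of Proposition 1.** Let $Z'=(Q\cup(Z\cap R))\setminus\{u\}$. A walk with interior in $R$ is $Z$-open iff it is $Z'$-open. This proves one direction.

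For the other, take a $Z'$-open walk from $v$ to $u$ and stop it at its first visit to $u$. By (F1), it visits no later cell. So it can leave $R$ only by moving to a parent in $P(R)\subseteq Q$. That node is not a collider, so it is not in $Z'$, and it must be $u$. Hence the interior lies in $R$. ∎

**Proof of Proposition 2.** Let the test concern $x,y\notin Z$, and suppose that $Z\cap R$ exposes no cell $R$. Every $Z$-open walk in $G$ is one in $H=H(\mathcal R)$. It remains to turn a $Z$-open walk from $x$ to $y$ in $H$ into one in $G$. We treat one cell $R$ at a time.

Call an edge an *$R$-edge* if its head is in $R$. Cut the walk at every position whose node is outside $R$, and at every position incident to an edge of the walk that is not an $R$-edge. Consider a resulting piece that consists of $R$-edges. Its interior lies in $R$, and its ends $u,u'$ lie in $P(R)\cup R$.

An end in $P(R)$ carries a tail of the piece. An end in $R$ is either an end of the whole walk or carries a tail of the next edge outside the piece. So $u,u'\notin Z$, and replacing the piece by another walk of $R$-edges creates no collider at its ends. There are three cases.

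1. If $u=u'\in R$, delete the piece.
2. If $u\ne u'$ and at least one of them is in $R$, then $u\not\perp u'\mid P(R)\cup(Z\cap R)$ in $G$. Prop. 1 gives a $Z$-open replacement made of $R$-edges of $G$.
3. If $u,u'\in P(R)$, the piece contains a collider, so $Z\cap R\ne\emptyset$. Let $z$ be the first node of $Z\cap R$. The empty set does not expose $R$, so Prop. 1 gives collider-free walks in $G$ from $u$ to $z$ and from $u'$ to $z$, with interiors in $R$. They start with edges pointing into $R$, so they are directed. Their interior nodes precede $z$ and hence avoid $Z$. Joining them at $z$ gives a $Z$-open replacement.

The walk stays $Z$-open, and only edges of $G$ are inserted. After all cells have been treated, it lies in $G$. ∎

**Proof of Proposition 3.** The answers are the same for all members of $[G]$, so it suffices to argue for $G$. By induction, the blocks are the cells of a layering. Prop. 1 with $R=B$ and $Q=A$ shows that $u\perp v\mid U$ holds initially, and the loop preserves this.

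At the end, $\mathrm{An}(U)\subseteq A\cup B$. By (F2a), an ancestor in $B\setminus U$ could still be added. So $U$ is ancestral. The set $B\cap U$ contains $u$ or $v$. The set $B\setminus U$ is nonempty because linked nodes are dependent given $A\cup B$. ∎

Every pair tested by Probe is adjacent in $\widehat{\mathcal C}$. So every call to Split concerns a linked pair.

**Proof of Proposition 4.** In Line 7, $x$ and $y$ are separated both with and without $z$. So the required $u$ exists by (F3).

*Step 1: the supergraph.* Suppose Line 8 is reached. Fix $D\in[G]$ and a topological order of $D$ that lists the blocks in order. Let $H_D$ orient the links along this order. Adjacent nodes are always linked, so $D\subseteq H_D$.

Consider a pair $x,y$ from Line 3 and its final set $Z$. We claim that $Z\cap B\subseteq\mathrm{An}_D(\{x,y\})$. Otherwise, take the last node of $Z\cap B$ outside $\mathrm{An}_D(\{x,y\})$. It is not an ancestor of $A$, of $x$ or $y$, or of a later node of $Z\cap B$. By (F2b), Line 5 could remove it, a contradiction.

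No split occurred, so every $z\in B$ linked to both $x$ and $y$ remains in $Z$. Such a $z$ therefore precedes $x$ or $y$. It follows that a UC of $H_D$ with middle node in $B$ has both ends in $A$. Conversely, every unshielded triple of this form is a UC of $H_D$. Thus Line 8 describes the CPDAG of $H_D$, for every $D\in[G]$. This proves the first claim.

*Step 2: the cells.* Let $H=H_G$. A node has at most one incoming covered edge in $H$, since the tail must be its last parent. For each node that has outgoing covered edges, keep one of them. The kept edges partition $V$ into directed paths, possibly single nodes. Each path ends in a node with no outgoing covered edge. These paths will be the cells.

Let $R=(v_1,\dots,v_m)$ be such a path, and let $Q=\mathrm{Pa}_H(v_1)$. Then
$$\mathrm{Pa}_H(v_i)=Q\cup\{v_1,\dots,v_{i-1}\}.$$
List the paths in the order of their first nodes. The nodes of $Q$ precede $v_1$, so they lie on earlier paths. The list is thus a topological order of $H$, and it defines a layering $\mathcal R$ of $G$ with $P(R)\subseteq Q$.

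*Step 3: each $(Q,R)$ is a candidate.* By (F4), $R$ lies in one chain component $C'$. The subgraph $H[C']$ has no UCs, so $K=R\cup(Q\cap C')$ is a clique.

Suppose $K$ is not maximal, and let $z$ be the earliest node of $C'\setminus K$ adjacent to all of $K$. It is not a parent of $v_m$, so it is a child of all of $K$. Another parent of $z$ in $C'$ would be adjacent to all of $K$ and earlier than $z$. So $\mathrm{Pa}_H(z)=P_{C'}\cup K$, and $v_m\to z$ is covered. This contradicts the choice of $v_m$.

If $Q\cap C'=\emptyset$, then $R=K$. Otherwise, let $R'$ be the cell containing the last node of the clique $Q\cap C'$, and let $K'$ be the maximal clique associated with $R'$ in the same way. Then $K'\supseteq Q\cap C'$, and $K'$ lies in cells before $R$. So $R=K\setminus K'$. In both cases $Q=P_{C'}\cup(K\setminus R)$.

*Step 4: the envelope.* If some $u\in Q$ were outside $P(R)$, Prop. 1 would give $u\perp v_1\mid Q$, and Line 9 would have caused a split. Hence $P(R)=Q$ for every cell, and $H=H(\mathcal R)$. Line 9 also shows that the empty set exposes no cell. ∎

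**Proof of Theorem 1.** There are at most $p$ phases, each with finitely many rounds. Let $\mathcal R$ and $H$ be the layering and envelope of the last phase. Let $D\in[G]$, and choose $H'\in[H]$ with $D\subseteq H'$.

*Return at Line 11.* If $Y\in P_C$, then $Y$ is not a descendant of $X$ in $D$, and the ATE is $0=\theta_{P_C}$. Otherwise, we check (F6) for $P_C$ in $H'$. The set $P_C$ contains no descendant of $C$. Suppose that a path from $X$ to $Y$ starts with an edge into $X$ and is active given $P_C$.

Follow the path while its edges point toward $X$. Each node reached is a non-collider or is $Y$, so it is outside $P_C$ and hence in $C$. After this segment the path has no collider, because the first one would be a descendant of $C$ and an ancestor of $P_C$. In the CPDAG, the path is therefore possibly directed and starts with an undirected edge. This contradicts amenability. So $\theta_{P_C}$ is the ATE in every $D\in[G]$.

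*Return at Line 15.* Line 14 has probed every subset of every cell $R\subseteq C$. If an edge $u\to v$ of $H$ with $v\in R$ were missing from $G$, then $\mathrm{Pa}_G(v)\cap R$ would expose $R$. So $G$ contains every edge of $H$ with head in $C$.

By Lemma 1, every possible parent set of $X$ in $[H]$ is one in $[G]$. Conversely, every node of $\mathrm{Pa}_{H'}(X)\subseteq P_C\cup C$ is adjacent to $X$ in $G$, and hence in $D$. So $\mathrm{Pa}_D(X)=\mathrm{Pa}_{H'}(X)$. The list thus consists of exactly the possible parent sets of $X$ in $[G]$. ∎

### B.2 Omitted proofs for computational requirements

**Proof of Proposition 6.** The claim is trivial if $\mathrm{ver}(H)\le16$. So let $H$ be non-amenable, and let $K$ be a largest clique in the chain component $C$ of $X$, with $|K|=\omega\ge5$.

*Step 1: branches.* A *branch* is a connected component of $C\setminus\{X\}$. Call it *relevant* if it contains a node $y$ with a directed path $\lambda$ to $Y$ in the CPDAG, where $y=Y$ is allowed. All other nodes of $\lambda$ lie outside $C\cup P_C$.

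Some branch is relevant. Indeed, take a possibly directed path from $X$ to $Y$ that starts with an undirected edge, and keep only its last node in each chain component. Nodes of a chain component share their parents, so the kept nodes form a directed path from $C\setminus\{X\}$ to $Y$.

*Step 2: the nodes $a,c,W$.* If $X\in K$, let $c=X$, and let $a=W$ be another node of $K$. Otherwise, take a shortest path $X=x_0,x_1,\dots,x_\ell=c$ in $C$ from $X$ to $K$, and let $W=x_1$. Since $K$ is maximal, we can choose $a\in K$ nonadjacent to $x_{\ell-1}$. In both cases $C$ contains an induced path that starts with $a,c$, ends with $W,X$, and meets $K$ only in $a$ and $c$. Let $\Gamma$ be the branch that contains $W$. It also contains $K\setminus\{X\}$.

*Step 3: a path $\rho$ from $X$ to $Y$, a node $b$, and a set $Z_0$.*

- *Case 1: $\Gamma$ is relevant,* with $y$ and $\lambda$ as above. Let $\gamma$ be a shortest path from $W$ to $y$ in $\Gamma$. Let $\rho$ consist of the edge from $X$ to $W$, followed by $\gamma$ and $\lambda$. Since $\gamma$ has at most two nodes in $K$, we can choose $b\in K$ outside $\gamma$ and $\{a,c\}$. Let $Z_0=P_C$, which misses $\rho$.
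- *Case 2: $\Gamma$ is not relevant.* Take a relevant branch $\Gamma'$ with its $y$ and $\lambda$. Let $\gamma$ be a shortest path from $X$ to $y$ in $\Gamma'\cup\{X\}$, and let $\rho$ be $\gamma$ followed by $\lambda$. Choose any $b\in K\setminus\{a,c\}$. Let $Z_0$ consist of $P_C$ and the second node of $\gamma$, so that $Z_0$ meets $\rho$.

In both cases, $Z_0$ is a possible parent set of $X$ in $[H]$, and $b$ is not on $\rho$.

*Step 4: the alternatives.* Let $S\subseteq K\setminus\{a,b,c\}$ be nonempty. By (F5), some $H^\circ\in[H]$ orders $C$ starting with $S$, then $a$, then $b$, then the rest of $K$. Let $H_S$ be $H^\circ$ without the edge $a\to b$.

The DAG $H_S$ has a layering with the cell $K$, singleton cells elsewhere, and envelope $H^\circ$. Singleton cells cannot be exposed. Within $K$, the common parents of $a$ and $b$ form $S$, and the remaining nodes are their common children. So a set $S'$ can expose $K$ only if $S'\setminus\{a,b\}=S$. In particular, the empty set does not. By Prop. 2, each test distinguishes $H$ from at most one of the $2^{\omega-3}-1\ge2^\omega/16$ graphs $H_S$.

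*Step 5: the possible parents of $X$ in $H_S$.* Induced paths in $C$ have no colliders in $H^\circ$. Let $D\in[H_S]$. It contains the UC $a\to c\leftarrow b$. The unshielded non-colliders along the path of Step 2 then force $W\to X$ in $D$. It also follows that $\rho$ is a collider-free path in $H_S$.

In Case 1, $\mathrm{Pa}_D(X)$ contains $W$, so it meets $\rho$.

In Case 2, $W$ is adjacent to no node of $\rho$ other than $X$. It is not adjacent to $\Gamma'$, which is a different branch. An edge to a later node of $\lambda$ would be directed out of $W$ in the CPDAG, making $\Gamma$ relevant. So for every neighbor $z$ of $X$ on $\rho$, the triple $W,X,z$ is unshielded. It is a non-collider in $H_S$, because either $z\in C$ or $X\to z$ in the CPDAG of $H$. Hence $X\to z$ in $D$, and $\mathrm{Pa}_D(X)$ misses $\rho$.

In both cases, exactly one of $Z_0$ and $\mathrm{Pa}_D(X)$ meets $\rho$.

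*Step 6: no list is correct for both $H$ and $H_S$.* Consider the linear Gaussian model on $H_S$ with unit error variances, coefficient $1$ on the edges of $\rho$, and $0$ elsewhere. Let $\Sigma_0$ be its covariance. Then $\theta_Z(\Sigma_0)=0$ if $Z$ meets $\rho$, and $\theta_Z(\Sigma_0)=\mathrm{Cov}(X,Y)/\mathrm{Var}(X)>0$ otherwise. By Step 5,
$$\theta_{Z_0}(\Sigma_0)\notin\{\theta_{\mathrm{Pa}_D(X)}(\Sigma_0):D\in[H_S]\}.\tag{1}$$
Suppose $\mathcal L$ is correct for both graphs. Then $\theta_{Z_0}\in\{\theta_Z:Z\in\mathcal L\}$ at every covariance faithful to $H$. Likewise, $\{\theta_Z:Z\in\mathcal L\}\subseteq\{\theta_{\mathrm{Pa}_D(X)}:D\in[H_S]\}$ at every covariance faithful to $H_S$. Both conditions are closed, since they involve finitely many continuous functions. The matrix $\Sigma_0$ lies in both models, so by (F7) both conditions hold at $\Sigma_0$. This contradicts (1).

*Step 7: conclusion.* Choose $S$ uniformly, and run the algorithm with the same coins on $H$ and $H_S$. By Step 4, the first $T$ answers differ with probability at most $16T/2^\omega$. If they agree and the algorithm stops, it returns the same list on both graphs and so errs on one of them. That has probability at most $2\delta$. ∎

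**Proof of Proposition 7.** Let $K=\{v_1,\dots,v_n,a,b,c\}$. For a nonempty $S\subseteq\{v_1,\dots,v_n\}$, order $K$ as $S,a,b,c$ followed by the rest, and include all forward edges except $a\to b$. Add $c\to X\to Y$, and attach to each $v_i$ a directed path of $i$ new nodes leading away from it. Call this DAG $G_S$. It has $p=\Theta(n^2)$ nodes.

The algorithm tailored to $S$ first computes the moral graph. On a relabeling of $G_S$, the attached paths and the given nodes $X,Y$ identify every node, up to swapping $a$ and $b$. The algorithm tests $a\perp b\mid S$, calls Split if the independence holds, and continues as LDRS. If the moral graph has another shape, it simply runs LDRS. By Prop. 3 and the proof of Theorem 1, it is error-free.

On a relabeling of $G_S$, (F2c) shows that $a$ and $b$ stay unlinked after the split and that all links are moral edges. So every later $\widehat{\mathcal C}$ contains $a\to c\leftarrow b$ and $c\to X\to Y$, and $X$ has no other neighbors. Line 12 is never reached, and $O(p^5)$ tests suffice.

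For the lower bound, take $K$ as one cell and all other nodes as singletons. The envelopes of all $G_S$ are equivalent to one connected DAG $H$ without UCs, and $\mathrm{ver}(H)=2^{n+3}$. As in Step 4 above, each test distinguishes $H$ from at most one $G_S$. By Prop. 6, an error-free algorithm stops within $T$ tests on a uniform $G_S$ with probability at most $2T/2^n+T/(2^n-1)$. So it runs $\Omega(2^n)$ expected tests on some $G_S$. ∎

**Proof of Proposition 8.** For a coloring $\chi$, draw a subset of $R$ by taking independent size-uniform subsets of its color classes. Let $\varepsilon_\chi(\mathcal R)$ be the resulting exposure. Define $\tau'$ as in Definition 3, using the maximum of $\varepsilon_\chi(\mathcal R)$ over the colorings assigned to the envelope. Let Line 13 draw one subset for each coloring. The proof of Theorem 2 then gives $O(p^{5+r}\tau'(G))$ expected tests.

Now let $\pi$ be uniform among the permutations that preserve the cells and $\chi$. The set $\pi^{-1}(Z\cap R)$ is uniform among subsets of $R$ with given color counts. Each possible vector of counts, including the zero vector, is drawn with probability at least $(p+1)^{-r}$. So the proof of Prop. 5 applies with $p(p+1)^r$ in place of $2p$. Prop. 6 is unchanged. ∎

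### B.3 Omitted proofs for the comparison with existing algorithms

Call an edge of the envelope *added* if it is not in $G$. Call a cell *incomplete* if it has a node that is not full.

**Lemma 3.** *Let $t\ge1$. If a cell $R$ is not $t$-locked, then $\varepsilon(R)\ge1/(2p^t)$. If it is $t$-locked, then $\varepsilon(R)\le p2^{-t}$, and $\mathrm{sep}(u,v)\ge t$ for every added edge $u\to v$ with $v\in R$.*

*Proof.* Suppose $R$ is not $t$-locked. Then some non-full node $v$ has fewer than $t$ parents in $R$, or fewer than $t$ nodes after it in $R$. By the local Markov property, $R$ is exposed both by $\mathrm{Pa}(v)\cap R$ and by the set of nodes of $R$ up to and including $v$. One of these sets has fewer than $t$ elements or omits fewer than $t$. It is drawn with probability at least $1/((p+1)p^{t-1})\ge 1/(2p^t)$.

Now suppose $R$ is $t$-locked and $S$ exposes it through the added edge $u\to v$. Let $S'=S\setminus\{u,v\}$. The last $t$ nodes of $R$ are common children of $u$ and $v$, so $S$ avoids them.

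We claim that $S'$ contains all the parents in $R$ of some non-full node. Otherwise, we can move upward from $v$ through $R\setminus S'$ until we reach a full node. We can do the same from $u$ if $u\in R$. Two full nodes of $R$ are equal or adjacent, and every node of $P(R)$ is a parent of each of them. This gives a collider-free walk from $u$ to $v$ with interior in $R\setminus S'$, a contradiction.

In particular, $|S'|\ge t$. By Prop. 1, this applies to $S=Z\cap R$ for any separator $Z$ of $u$ and $v$, so $\mathrm{sep}(u,v)\ge t$.

Finally, a size-uniform subset can be drawn by choosing $q$ uniformly in $[0,1]$ and including each node independently with probability $q$. Given $q$, it exposes $R$ with probability at most $\min\{(1-q)^t,\ pq^t\}\le p2^{-t}$. ∎

**Proof of Proposition 9.** Let $w=w(G)$. The lower bound is trivial if $w=0$. Otherwise, apply Lemma 3 to a layering that attains $w$.

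For the upper bound, every layering either has a cell that is not $(w+1)$-locked or has $\mathrm{ver}(H(\mathcal R))<2^{w+1}$. In the first case, Lemma 3 gives $1/\varepsilon(\mathcal R)\le2p^{w+1}$.

For the last claim, suppose $1/\varepsilon(\mathcal R)>2p$. Then every cell is $1$-locked, so its last node is full. The envelope therefore has in-degree at most $d$, and its cliques have at most $d+1$ nodes. ∎

**Proof of Theorem 4.** Let $t>\max\{k,h\}$, and let $\mathcal R$ have only $t$-locked cells. Let $H$ be its envelope and $C$ the chain component of $X$ in $H$. It suffices to show $\omega(H)<t$.

By (F4), each cell lies in one chain component of $H$. In an incomplete cell $R$, both the first $t$ nodes and the last $t$ nodes are full. Consecutive full nodes are joined by covered edges of $G$, so each group is an undirected clique of $G$. Write $L(R)$ for the last $t$ nodes. They are children in $G$ of every node of $P(R)\cup(R\setminus L(R))$. This includes both ends of every added edge into $R$.

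*Case 1: some UC of $G$ has its middle node in $\mathrm{An}(X)$.* Let $a\to c\leftarrow b$ attain $h$. Suppose $a$ and $b$ were joined by an added edge into a cell $R$. Then $L(R)\subseteq\mathrm{Ch}(a)\cap\mathrm{Ch}(b)$, and $\mathrm{sep}(a,b)\ge t$ by Lemma 3. This would give $h\ge t$. So the UC is also a UC of $H$.

Since $H[C]$ has no UCs, it cannot contain all ancestors of $X$. So there is a node $W\in P_C$. The edge $W\to X$ is not added, since otherwise the cell $R$ of $X$ would have $L(R)\subseteq\mathrm{Ch}(X)$, giving $k\ge t$. Thus $W\in\mathrm{Pa}_G(X)$.

Every cell $R\subseteq C$ has $W\in P(R)$. If it were incomplete, then $L(R)\subseteq\mathrm{Ch}(W)$, again giving $k\ge t$. So $G$ contains all edges of $H$ into $C$. By Lemma 1, every clique of $C$ is an undirected clique of $G$ inside $\mathrm{Ch}(W)$. Hence $\omega(H)\le k<t$.

*Case 2: there is no such UC.* Let $C_G$ be the chain component of $X$ in $G$. Its cliques have at most $h<t$ nodes, so it does not contain the first node of any incomplete cell. That first node is an ancestor in $G$ of its whole cell, because every later node has a parent in the cell. By Lemma 2, $\mathrm{An}_G(X)\subseteq C_G$. So $\mathrm{An}_G(X)$ meets no incomplete cell. Thus $X$ has the same ancestors, with the same edges among them, in $G$ and $H$. Lemma 2 applied to $H$ gives $P_C=\emptyset$.

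Suppose $C$ contains an incomplete cell, and let $z$ be the first node of the earliest one. All ancestors of $z$ in $H$ lie in $C$ and are full. So $z$ has the same ancestors and edges among them in $G$ and $H$, and they contain no UC. The single source of $H[C]$ is then an ancestor in $G$ of both $z$ and $X$. By Lemma 2, it lies in the chain components of both in $G$. Hence $z\in C_G$, a contradiction.

So $G$ contains all edges of $H$ into $C$. Lemma 1 gives $C\subseteq C_G$ and $\omega(H)\le h<t$.

This proves $w(G)\le\max\{k,h\}$. The bound on the number of tests follows from Prop. 9 and Theorem 2. ∎
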